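# Compositional Boosting Needs Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Compositional boosting builds a deep network greedily, by applying a weak learner to the features produced in earlier rounds. Its guarantees assume that the weak learner keeps an edge in every round. In this work, we ask whether a weak learner of fixed size can keep a constant edge forever on a smooth target. For ReLU weak learners, the answer depends on whether the learner can read more than the last layer. Suppose it reads only the last layer and writes only where the linear predictor looks. Then, for every non-affine $C^2$ scalar target, the excess risk after $T$ rounds cannot be $o(T^{-5})$, whatever the width and the weights. The exponent 5 is sharp, and is only one more than that of additive boosting. In contrast, dense connections let exact greedy updates with one ReLU per round keep a constant edge on separable quadratics over the $d$-dimensional cube. The excess risk is then $O(16^{-T/d})$. For non-degenerate quadratics, this is optimal up to a constant among all networks with $T$ ReLU units. The lower bound rests on an entropy argument, and the upper bound on a new sharp inequality for ReLU functions on the cube.

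## 1 Introduction

Traditional boosting adds weak learners together. Suggala, Liu and Ravikumar [14] proposed a framework in which they are also composed. It maintains a feature map $\phi_t=\phi_{t-1}+g_t$ with a linear predictor on top, and chooses $g_t$ greedily from a class that depends on the past. In StdCompBoost, $g_t$ reads the last layer, which gives layer-by-layer training of a ResNet. CmplxCompBoost does the same with weak learners of growing size. In DenseCompBoost, $g_t$ reads a linear combination of the input and all earlier layers.

The hope behind composition is that it renews the weak learner. A fixed class of small networks is gradually used up, and its correlation with the residual, its *edge*, decays. A class that evolves with the features might keep a constant edge, which for the squared loss means exponential convergence. Deep ReLU networks are expressive enough for this, as they approximate $x^2$ exponentially fast [17]. However, the analyses of compositional boosting assume an edge, and do not tell us whether greedy updates can sustain one.

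In this work, we show that the three algorithms differ sharply in this respect. Our first contribution is a lower bound for algorithms that read only the last layer. We consider updates that leave untouched the directions which the predictor cannot see, since the greedy objective gives no reason to change them. The obstacle is then accuracy itself. Once the prediction is close to a smooth target, the last layer is close to a fixed smooth surface, and a hyperplane can cut only a small portion of its linear pieces. This limits the convergence to a polynomial rate, and we determine the exponent.

As the second contribution, we solve the exact greedy dynamics of DenseCompBoost for separable quadratic targets in every dimension. The difference of two consecutive layers is small but oscillates rapidly, and a dense connection can isolate and rescale it. We prove that doing so is the best available move in every round. As a result, the algorithm builds Yarotsky's sawtooth network on its own. Table 1 summarizes the results for $x^2$.

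Table 1: Excess squared risk on $x^2$ with $O(1)$ units per round. Each entry is the best rate that can hold at all rounds $T$.

| The weak learner reads | Rate | Source |
|---|---|---|
| the input | $T^{-4}$ | classical |
| the last layer | $T^{-5}$, up to logarithms | Theorem 3.1, Proposition 3.1 |
| earlier layers as well | $16^{-T}$, attained by exact greedy | Theorem 4.1, Proposition 4.1 |

**Related Work.** Greedy construction of deep networks goes back to cascade-correlation [5] and layer-wise training [1]. Huang et al. [8], Nitanda and Suzuki [11] and Suggala et al. [14] analyze it as boosting, under weak learning or margin conditions. The sawtooth functions we use are due to Telgarsky [15], and the expansion of $x^2$ in them to Yarotsky [17]. The closest work to our positive result is that of Fokina and Oseledets [6]. They proposed growing a densely connected ReLU network one unit at a time, and observed rapid convergence numerically. The idea that a greedy method might find such networks is theirs, but we know of no earlier proof that it does.

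Recent works construct networks whose intermediate outputs converge to the target [16, 18, 19]. These are existence results, and do not identify the greedy minimizers. Daniely [4] proves that layer-wise training learns hierarchical models in which additional labels supervise the intermediate concepts. Ren et al. [12] separate constant from logarithmic depth using layer-wise coordinate descent. Our separation is between two greedy schemes that both have unbounded depth.

The known lower bounds for a fixed smooth target count linear pieces along a line [13, 17]. They are exponentially small in the depth, as they must be if only the final output is constrained. We start from the same count, and obtain a polynomial bound by using the accuracy of the intermediate outputs.

## 2 Preliminaries

In this section, we fix the notation and specify the algorithms.

**Notation.** Let $(X,Y)\sim P$ with $X\in\mathbb R^d$. A model is $f=W\phi$, where $\phi$ takes values in $\mathbb R^D$ and $W\in\mathbb R^{K\times D}$. We work with the population risk $R$, and denote its minimizer by $f^*$. The excess risk is $\mathcal E(f)=R(f)-R(f^*)$, and $\mathcal E_t=\mathcal E(f_t)$ for $f_t=W_t\phi_t$. Norms and inner products of functions are those of $L_2$, and $|\cdot|$ denotes Euclidean length or Lebesgue measure. We write $\rho(u)=\max\{u,0\}$.

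**Compositional Boosting.** Our weak feature transformers are affine maps plus $m$ ReLU units, with unrestricted weights:

$$\mathcal G^m=\Big\{z\mapsto Az+b+\sum_{j=1}^m v_j\,\rho(\langle a_j,z\rangle+b_j)\Big\}.$$

The exact greedy update of [14] is

$$W_t,g_t\in\operatorname*{argmin}_{W,\;g\in\mathcal G_t}R\big(W(\phi_{t-1}+g)\big),\qquad \phi_t=\phi_{t-1}+g_t.\tag{1}$$

StdCompBoost and CmplxCompBoost use $\mathcal G_t=\{g\circ\phi_{t-1}:g\in\mathcal G^{m_t}\}$, with constant and increasing $m_t\ge1$ respectively. DenseCompBoost uses

$$\mathcal G_t=\Big\{g\circ\Big(\iota+\sum_{i<t}\alpha_i\phi_i\Big):g\in\mathcal G^m,\ \alpha_i\in\mathbb R\Big\},$$

where $\iota(x)=(x,0)$ is the input padded with zeros.

**Edge.** The edge $\beta_t$ is the supremum, over nonzero $g\in\mathcal G_t$, of the cosine between $g$ and $-\nabla_\phi R(W_{t-1},\phi_{t-1})$. It is the best constant in the population version of the $(\beta,0)$-weak learning condition of [14], applied to the unit ball of $\mathcal G_t$. For the squared loss with $K=1$, a line search shows that (1) satisfies

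$$\mathcal E_t\le(1-\beta_t^2)\,\mathcal E_{t-1}.\tag{2}$$

**Ties.** The objective in (1) does not depend on the component of $g$ in $\ker W$, so a convention is needed. We use the same one for all three algorithms. A run is *lazy* if it keeps $W_{t-1}$ whenever some minimizer does, and uses the update of least norm that produces the chosen predictions. For algorithms that read the last layer, laziness costs nothing in the current round.

**Proposition 2.1.** *Suppose $W_0=W$ has rank $K$. Then a lazy run of StdCompBoost or CmplxCompBoost has $W_t=W$ and $\phi_t=\phi_0+W^\dagger(f_t-f_0)$ for all $t$.*

*Proof.* Given any $W'$ and $g'\in\mathcal G^m$, let $g(z)=W^\dagger\big(W'(z+g'(z))-Wz\big)$. Then $g\in\mathcal G^m$ and $W(z+g(z))=W'(z+g'(z))$. So changing the predictor never lowers the risk. Moreover, $g(z)$ is the shortest vector satisfying this equation. The claim follows by induction. □

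## 3 Boosting from the Last Layer

Our lower bound does not require the updates to be optimal. It applies to all sequences of the following form.

**Definition 3.1.** *A sequence $f_t:\mathbb R^d\to\mathbb R^K$ is memoryless, with sizes $m_t\ge1$, if $f_0$ is an affine function of $\phi_0$ and*

$$f_t(x)=G_t\big(\phi_0(x),f_{t-1}(x)\big),$$

*where $G_t$ is an affine map plus $m_t$ ReLU units. We write $N_t=m_1+\dots+m_t$.*

By Proposition 2.1, lazy runs of StdCompBoost and CmplxCompBoost are memoryless. So are the intermediate outputs of any ResNet with a shared predictor $W$ whose blocks write into the row space of $W$, however it was trained. If $D=K$ and the $W_t$ are invertible, no restriction on the blocks is needed.

**Theorem 3.1** (Last Layer). *Suppose there is a ball $\mathcal B\subset\mathbb R^d$ on which $\phi_0$ is affine and $f^*$ is $C^{K+1}$, and such that*

1. *for some direction $\mathbf u$, the vectors $\partial_{\mathbf u}^2f^*,\dots,\partial_{\mathbf u}^{K+1}f^*$ are linearly independent at the center of $\mathcal B$;*
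2. *for some $c_0>0$ and all $f$, we have $\mathcal E(f)\ge c_0\int_{\mathcal B}\min\{|f-f^*|^2,1\}\,dx$.*

*Let $p=2K+3$. There is a constant $C$, depending only on $f^*$, $\mathcal B$ and $c_0$, such that every memoryless sequence satisfies*

$$\log\frac1{\mathcal E_T}\le C+C\sum_{t=1}^Tm_t\,\mathcal E_{t-1}^{1/p}\qquad\text{for all }T.\tag{3}$$

*Consequently, $\limsup_{t\to\infty}N_{t+1}^{\,p}\,\mathcal E_t>0$.*

*Proof Sketch.* We restrict the network to a segment and track the entropy of its partition into linear pieces. Reaching error $\varepsilon$ requires entropy $\frac14\log\frac1\varepsilon-O(1)$. A new unit adds entropy at most the total length of the pieces it cuts. When the current error is $\varepsilon$, this length is $O(\varepsilon^{1/p})$. See Appendix A. □

**Remarks:**

- For $K=1$ we have $p=5$, and the first condition only asks that the Hessian of $f^*$ be nonzero somewhere. If $\phi_0$ is any ReLU network, we can move and shrink $\mathcal B$ so that $\phi_0$ is affine on it.
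- The second condition holds for the squared, logistic and exponential losses when $X$ has a density bounded below on $\mathcal B$. Indeed, their conditional risks are convex, and strongly convex on bounded sets.
- The constant does not depend on the width $D$ or on the size of the weights.

The theorem shows that these algorithms must lose their edge, even when the weak learners grow.

**Corollary 3.1.** *Consider the setting of Theorem 3.1 with $K=1$ and the squared loss. If $m_t=O(t^a)$ for some $a\ge0$, then every lazy run of StdCompBoost or CmplxCompBoost has $\liminf_t t\beta_t^2\le5(a+1)$.*

*Proof.* Otherwise (2) gives $\mathcal E_t=O(t^{-5(a+1)-\delta})$ for some $\delta>0$. Since $N_{t+1}=O(t^{a+1})$, this contradicts Theorem 3.1. □

An additive model with $N$ units has at most $N+1$ pieces on a line, so its risk on $x^2$ is $\Omega(N^{-4})$. The next result shows that the extra power in Theorem 3.1 is real. It also shows that the same architecture converges exponentially if its intermediate outputs may be inaccurate.

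**Proposition 3.1.** *Let $X$ be uniform on $[0,1]$, $f^*(x)=x^2$ and $\phi_0(x)=(x,0)$. Consider the squared loss and sizes $m_t=4$.*

*(a) For every $n$, there is a memoryless sequence with $\mathcal E_{2n+2}\le2\cdot4^{-n}$.*

*(b) There is a memoryless sequence with $\mathcal E_t=O\big((\log t/t)^5\big)$ as $t\to\infty$.*

## 4 Boosting with Dense Connections

In this section, we show that DenseCompBoost keeps a constant edge with a single unit per round. Define

$$q(s)=s^2-\tfrac13,\qquad \Lambda(s)=2|s|-1,$$

and let $\Lambda^k$ be the $k$-fold composition of $\Lambda$. The map $\Lambda$ preserves the uniform distribution on $[-1,1]$, under which $\|q\|^2=4/45$. Expanding $\Lambda(s)^2$ gives the identity behind Yarotsky's construction:

$$q=\tfrac12\Lambda+\tfrac14\,q\circ\Lambda.\tag{4}$$

**Theorem 4.1** (Dense Connections). *Let $X$ be uniform on $[-1,1]^d$, and consider the squared loss with $f^*(x)=L(x)+\sum_j\lambda_jq(x_j)$, where $L$ is affine and $\lambda\ne0$. Run DenseCompBoost with $m=1$, $D=d+1$, $\phi_0=\iota$ and $W_0=(0,\dots,0,1)$. Then the minimum in (1) is attained in every round of a lazy run, and for $t\ge1$,*

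$$f^*(x)-f_t(x)=\sum_{j=1}^d\lambda_j4^{-k_j}\,q\big(\Lambda^{k_j}(x_j)\big).$$

*Here the counters $k_j$ start at zero, and each round increments a counter for which $|\lambda_j|4^{-k_j}$ is largest. In particular, for all $t\ge1$,*

$$\beta_t^2\ge\frac{15}{16d},\qquad \mathcal E_t\le\frac{4d}{45}\max_j\lambda_j^2\cdot16^{-\lfloor t/d\rfloor}.$$

That the sawtooth update is available follows from (4). The difficulty is to show that no other update is as good, since an oblique unit could reduce the error in many coordinates at once. The following inequality rules this out in every dimension.

**Theorem 4.2** (Best Unit on the Cube). *Let $s$ be uniform on $[-1,1]^d$ and $\mu\ne0$. If $H$ is an affine function plus a multiple of one ReLU unit, then*

$$\Big\|\sum_j\mu_jq(s_j)-H\Big\|^2\ \ge\ \frac4{45}\sum_j\mu_j^2-\frac1{12}\max_j\mu_j^2 .$$

*Equality holds if and only if $H=\frac12\mu_j\Lambda(s_j)$ for some $j$ maximizing $|\mu_j|$.*

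*Proof Sketch.* A unit that correlates with both $q(s_i)$ and $q(s_j)$ must contain an interaction between $s_i$ and $s_j$, which the target lacks. We bound this interaction from below by a rearrangement argument. This handles all units that are not nearly parallel to an axis, and a moment computation handles the rest (Appendix C). Theorem 4.1 follows by applying the inequality on each cell of the current dyadic grid (Appendix D). □

For non-degenerate quadratics, end-to-end training could improve on this by at most a constant factor.

**Proposition 4.1.** *In the setting of Theorem 4.1, suppose every $\lambda_j$ is nonzero. Then any feed-forward network with $t$ ReLU units, connected in any way, has excess risk at least $c\,16^{-t/d}$, where $c=c(d,\lambda)>0$. If $d=1$, then $f_t$ is an exactly optimal network with $t$ units, for every $t\ge1$.*

**Remarks:**

- These instances satisfy the assumptions of Theorem 3.1. So with the same weak learner, initialization and tie-breaking, DenseCompBoost converges exponentially, while StdCompBoost has risk $\Omega(t^{-5})$ for infinitely many $t$.
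- If $f^*(x)=\mathbb P(Y=1\mid X=x)$, the problem is binary classification with an axis-aligned quadric as the decision boundary.
- For $d=1$, the only combination of layers that is needed is $\phi_{t-1}-\phi_{t-2}$. So Theorem 3.1 fails as soon as $G_t$ may also read $f_{t-2}$.
- Our proof optimizes over all output weights as well. It therefore also covers the cascade scheme that adds, in each round, the unit with the smallest error after a full least squares refit.

## 5 Conclusion

We asked whether composition lets a weak learner of fixed size keep its edge on a smooth target. When the last layer carries only the initial features and the current prediction, it does not, and for scalar targets composition gains exactly one power of $T$ on $x^2$. With dense connections it can, and greedy training then matches the best deep network.

Our results concern the population risk, and have three further limitations. First, some restriction on writing into $\ker W$ is necessary for Theorem 3.1, since a hand-designed ResNet can store the sawtooth there. In particular, the theorem does not cover the coordinate-wise ReLU blocks in the experiments of [14] when $D>K$. Second, the sequence in Proposition 3.1(b) is not greedy, so StdCompBoost itself may be slower than $T^{-5}$. Third, Theorem 4.1 uses exact updates and the self-similarity of the problem. We do not know the rate of DenseCompBoost for general analytic targets.

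## References

[1] Y. Bengio, P. Lamblin, D. Popovici, and H. Larochelle. Greedy layer-wise training of deep networks. In *NIPS*, 2007.

[2] Z. W. Birnbaum. On random variables with comparable peakedness. *Annals of Mathematical Statistics*, 19:76–81, 1948.

[3] A. Carbery, M. Christ, and J. Wright. Multidimensional van der Corput and sublevel set estimates. *Journal of the AMS*, 12:981–1015, 1999.

[4] A. Daniely. Deep networks learn deep hierarchical models. arXiv:2601.00455, 2026.

[5] S. Fahlman and C. Lebiere. The cascade-correlation learning architecture. In *NIPS*, 1990.

[6] D. Fokina and I. Oseledets. Growing axons: greedy learning of neural networks with application to function approximation. arXiv:1910.12686, 2019.

[7] W. Hoeffding. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 19:293–325, 1948.

[8] F. Huang, J. Ash, J. Langford, and R. Schapire. Learning deep ResNet blocks sequentially using boosting theory. In *ICML*, 2018.

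[9] F. John. Extremum problems with inequalities as subsidiary conditions. In *Courant Anniversary Volume*, 1948.

[10] E. H. Lieb and M. Loss. *Analysis*. AMS, second edition, 2001.

[11] A. Nitanda and T. Suzuki. Functional gradient boosting based on residual network perception. In *ICML*, 2018.

[12] Y. Ren, Z. Wang, and J. D. Lee. Algorithmic separation between constant-depth and logarithmic-depth neural networks. arXiv:2607.25200, 2026.

[13] I. Safran and O. Shamir. Depth-width tradeoffs in approximating natural functions with neural networks. In *ICML*, 2017.

[14] A. S. Suggala, B. Liu, and P. Ravikumar. Generalized boosting. In *NeurIPS*, 2020.

[15] M. Telgarsky. Benefits of depth in neural networks. In *COLT*, 2016.

[16] W. Wang, X.-Y. Wei, and Q. Li. Progressive approximation in deep residual networks: theory and validation. arXiv:2604.24154, 2026.

[17] D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 94:103–114, 2017.

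[18] S. Zhang, Z. Shen, and Y. Xu. Multigrade neural network approximation. arXiv:2601.16884, 2026.

[19] S. Zhang, Z. Shen, and Y. Xu. Layer-wise geometric approximation rates for deep networks. arXiv:2604.20219, 2026.

## A Proof of Theorem 3.1

Take a small cube $\mathcal Q\subset\mathcal B$, with the same center and with an edge parallel to $\mathbf u$. Divide it into segments parallel to $\mathbf u$, each parametrized by $s\in[0,1]$. Let $\gamma(s)$ be the restriction of $f^*$ to one of them. By the first assumption and continuity, if $\mathcal Q$ is small enough, there is $\kappa>0$ such that on every segment:

- $|\gamma''|\le1/\kappa$, and $\langle\alpha_0,\gamma''\rangle\ge\kappa$ on $[0,1]$ for some unit vector $\alpha_0$;
- for every unit vector $\alpha$, there is $k\in\{2,\dots,K+1\}$ with $|\langle\alpha,\gamma^{(k)}\rangle|\ge\kappa$ on $[0,1]$.

Below, the positive constants $c,C$ depend only on $\kappa$, $K$, $|\mathcal Q|$ and $c_0$.

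### A.1 Intermediate Results

**Lemma A.1.** *Let $\psi$ be affine on a closed interval $J\subseteq[0,1]$, and let $M=\max_J|\gamma-\psi|$. Then*

$$\int_J\min\{|\gamma-\psi|^2,1\}\ \ge\ c|J|\min\{M^2,1\}\ \ge\ c'|J|^5 .$$

*Proof.* Let $\Delta=\gamma-\psi$. The second difference of $\langle\alpha_0,\Delta\rangle$ at the endpoints and midpoint of $J$ is at least $\kappa|J|^2/4$. So $M\ge\kappa|J|^2/16$, which gives the second inequality. The mean of $\Delta'$ over $J$ has length at most $2M/|J|$. Hence $|\Delta'|\le2M/|J|+|J|/\kappa\le CM/|J|$ on $J$. It follows that $|\Delta|\ge M/2$ on a subinterval of length $c|J|$, which gives the first inequality. □

We say that a real function *cuts* an interval if it takes both a positive and a negative value there.

**Lemma A.2.** *Let $\psi:[0,1]\to\mathbb R^K$ be continuous, and affine on each interval of a finite partition $\mathcal P$. Let $\varepsilon=\int_0^1\min\{|\gamma-\psi|^2,1\}$. For any $\alpha\in\mathbb R^K$ and any affine function $L$, the intervals of $\mathcal P$ cut by $\langle\alpha,\psi\rangle+L$ have total length at most $C\varepsilon^{1/p}$.*

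*Proof.* Put $h=\varepsilon^{1/p}\in(0,1]$. By Lemma A.1, every interval of $\mathcal P$ has length at most $C\varepsilon^{1/5}\le Ch$. If $\alpha=0$, at most one interval is cut. So we may rescale and assume $|\alpha|=1$.

Let $v=\langle\alpha,\gamma\rangle+L$ and $Z=\{|v|\le h^{K+1}\}$. For some $k\in\{2,\dots,K+1\}$ we have $|v^{(k)}|\ge\kappa$. By Theorem F.1, $|Z|\le Ch$, and $|v|=h^{K+1}$ at no more than $2K+2$ points. An interval that meets $Z$ either lies in $Z$ or contains one of these points. So the intervals meeting $Z$ have total length at most $Ch$.

Now let $J$ be a cut interval disjoint from $Z$. At a zero of $\langle\alpha,\psi\rangle+L$ in $J$, we have $|\gamma-\psi|\ge|v|>h^{K+1}$. By Lemma A.1, $J$ contributes at least $c|J|h^{2K+2}$ to $\varepsilon$. So these intervals have total length at most $C\varepsilon/h^{2K+2}=Ch$. □

### A.2 Main Argument

Fix a segment, and let $\varepsilon_t=\int_0^1\min\{|\gamma-f_t|^2,1\}$ on it. Since $\phi_0$ is affine there, each unit of $G_t$ has an input of the form $\langle\alpha,f_{t-1}\rangle+L$.

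Let $\mathcal P_0=\{[0,1]\}$. Obtain $\mathcal P_t$ by splitting each interval of $\mathcal P_{t-1}$ at the zeros of those inputs that cut it. By induction, $f_t$ is affine on the intervals of $\mathcal P_t$. Define

$$H_t=\sum_{J\in\mathcal P_t}|J|\log\frac1{|J|}.$$

An interval $J$ cut by $n$ units splits into at most $n+1$ parts. This raises the entropy by at most $|J|\log(n+1)\le n|J|$. Applying Lemma A.2 to each unit, we get

$$H_t-H_{t-1}\le Cm_t\,\varepsilon_{t-1}^{1/p}.$$

On the other hand, Lemma A.1 and Jensen's inequality give

$$\varepsilon_T\ge c\sum_{J\in\mathcal P_T}|J|^5\ge c\,e^{-4H_T}.$$

Since $H_0=0$, we conclude that $\log(1/\varepsilon_T)\le C+C\sum_{t\le T}m_t\varepsilon_{t-1}^{1/p}$.

We now average over the segments. As $\log(1/x)$ is convex and $x^{1/p}$ is concave, the same inequality holds for the averages $\bar\varepsilon_t$. The second assumption gives $\bar\varepsilon_t\le C\mathcal E_t$ for all $t$, and (3) follows.

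Finally, suppose $N_{t+1}^p\mathcal E_t\to0$. Then $m_t\mathcal E_{t-1}^{1/p}=o(m_t/N_t)$. Since $\sum_{t\le T}m_t/N_t\le1+\log N_T$, the right side of (3) is $o(\log N_T)$. But the left side is at least $p\log N_T$ for large $T$, which is a contradiction. □

## B Proof of Proposition 3.1

We first use *gates* $v\,\mathbb I(u>0)$, where $u,v$ are affine in $(x,f_{t-1})$, with at most two gates per round. We then replace each gate by two ReLU units. We start from $f_0=0$ and ignore dyadic rational $x$.

**Refining one window.** Let $J=(a,a+h)$ be a dyadic interval, $n\ge1$ and $\delta=2^{-n-1}$. Write the current state $(x,f)$ in the affine coordinates $(s,r)$ given by

$$x=a+hs,\qquad f=2ax-a^2+h^2(r-3).$$

Then $f-x^2=h^2(r-3-s^2)$. Suppose $|f-x^2|\le h^2$ on $[0,1]\setminus J$, so that $r\ge2+s^2$ there. Apply the following $2n+2$ rounds.

1. Subtract $r\,[\mathbb I(s>0)-\mathbb I(s>1)]$ from $r$.
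2. For $i=1,\dots,n$, add $2^{-i}\,\mathbb I(r<s-2^{-i})$ to $r$.
3. For $i=1,\dots,n$, subtract $2^{-i}(1-\delta s)\,[\mathbb I(r<\frac32)-\mathbb I(r<2^{-i}-\delta)]$ from $r$.
4. Add $(3+r/\delta-r)\,\mathbb I(r<\frac32)$ to $r$.

Nothing changes outside $J$. Inside $J$, step 1 sets $r=0$, and step 2 produces the binary truncation $\hat s=\sum_{i\le n}b_i2^{-i}$ of $s$. Before the $i$-th round of step 3 we have, by induction,

$$r=\sum_{l\ge i}b_l2^{-l}+\delta s\sum_{l<i}b_l2^{-l}.$$

Indeed, this value is at least $2^{-i}$ if $b_i=1$, and less than $2^{-i}-\delta$ otherwise, so the bracket equals $b_i$. Thus step 3 ends with $r=\delta s\hat s$, and step 4 gives $r=3+s\hat s$.

The error on $J$ is at most $4h^2$ during these rounds, and at most $h^22^{-n}$ after them. No gate is ever evaluated at $u=0$. Taking $J=(0,1)$ gives the construction for (a), with risk at most $4^{-n}$.

**Sweeps.** For $k=0,1,\dots$, sweep $k$ refines the $2^k$ dyadic windows of length $2^{-k}$ in turn, with $n=k+2$. It leaves a uniform error of at most $2^{-3k-2}$, so the hypothesis of the routine always holds. During sweep $k$, the risk is at most

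$$16\cdot2^{-5k}+4\cdot2^{-6k}\le20\cdot2^{-5k}.$$

A round $t$ of sweep $k\ge1$ satisfies $2^{k-1}\le t\le Ck2^k$. This gives the rate in (b).

**Replacing the gates.** The function $\rho(Mu+v)-\rho(Mu)$ is bounded by $|v|$ in absolute value, and equals $v\,\mathbb I(u>0)$ when $M|u|>|v|$. Use it in round $t$ with $M=M_t$. By induction, the new $f_t$ and the values of $v$ in round $t$ are bounded by a constant $V_t$ that does not depend on the $M_i$.

Let $Z_t$ be the set of $x$ for which some gate of round $t$ has $M_t|u|\le V_t$ in the ideal run. Then $|Z_t|\to0$ as $M_t\to\infty$. Outside $Z_t$, round $t$ preserves agreement with the ideal run. Step 1 also restores agreement on its own window outside $Z_t$, because its tests depend only on $x$.

So during sweep $k$, the two runs agree outside the finitely many sets $Z_t$ of sweeps $k-1$ and $k$. Choose each $M_t$ large enough that these sets add at most $2^{-5k}$ to the risk during sweep $k$. This is possible because each $M_t$ is constrained by only two sweeps. This proves (b), and the same replacement proves (a). □

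## C Proof of Theorem 4.2

Let $F=\rho(\langle a,s\rangle-b)$ be non-affine on the cube, and let $\mathsf d>0$ be its $L_2$ distance from the affine functions. Let $\hat q=q/\|q\|=\frac{\sqrt5}2(3s^2-1)$ and $c_j=\langle F,\hat q(s_j)\rangle$. We show that $c_j\ge0$ and

$$\Big(\sum_jc_j\Big)^2\le\frac{15}{16}\,\mathsf d^2,\tag{5}$$

with equality only if $b=0$ and $a$ has one nonzero coordinate.

This implies the theorem. The target is orthogonal to the affine functions, so allowing a multiple of $F$ lowers the squared error by

$$\frac4{45}\cdot\frac{(\sum_j\mu_jc_j)^2}{\mathsf d^2}\le\frac1{12}\max_j\mu_j^2 .$$

For $F=\rho(\pm s_j)$, identity (4) shows that the best fit is $\frac12\mu_j\Lambda(s_j)$, which lowers the error by $\mu_j^2/12$.

To prove (5), discard the coordinates with $a_j=0$. After reflecting, permuting and rescaling, we may assume $1=a_1\ge a_2\ge\dots\ge a_d>0$. Define

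$$\tilde c_j=\frac{\sqrt5}4\,a_j\,\mathbb E\big[s_j\,\mathbb I(\langle a,s\rangle>b)\big],$$

$$F_{ij}=\mathbb E[F|s_i,s_j]-\mathbb E[F|s_i]-\mathbb E[F|s_j]+\mathbb EF .$$

The $F_{ij}$ are the second-order terms of the Hoeffding decomposition [7]. They are the projections of $F$ onto mutually orthogonal subspaces, each orthogonal to all functions of one coordinate.

### C.1 Intermediate Results

In the next two proofs, we replace $\rho$ by its convolution $G$ with a centered Gaussian density, and the indicator in $\tilde c_j$ by $G'$. The claims follow by letting the variance tend to zero.

Write $U=\langle a,s\rangle-b$ and $y(s)=1-s^2$. Since $s=-y'/2$ and $\hat q=\frac{\sqrt5}8(y^2)''$, integration by parts gives

$$c_j=\frac{\sqrt5}8a_j^2\,\mathbb E\big[y(s_j)^2G''(U)\big],\qquad\tilde c_j=\frac{\sqrt5}8a_j^2\,\mathbb E\big[y(s_j)G''(U)\big].\tag{6}$$

**Lemma C.1.** *For every $j$, we have $0\le c_j\le\tilde c_j$ and $\frac23a_j^2\,\tilde c_1\le\tilde c_j\le\tilde c_1$.*

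*Proof.* The first claim follows from (6), since $G''\ge0$ and $0\le y\le1$. For the second, let $j\ge2$. Exchanging $s_1$ and $s_j$ subtracts $(1-a_j)(s_1-s_j)$ from $U$. As $G'$ is increasing, this shows $\mathbb E[(s_1-s_j)G'(U)]\ge0$, and so $\tilde c_j\le\tilde c_1$.

For the lower bound, consider a chord $\{s_1+a_js_j=u\}$ of the square. By (6), it suffices to show that on it the mean of $y(s_j)$ is at least $\frac23$ of the mean of $y(s_1)$. By symmetry, assume $u\ge0$.

If $u\le1-a_j$, then $s_j$ is uniform on $[-1,1]$, and the mean of $y(s_j)$ is $\frac23$. Otherwise, $1-s_j$ and $1-s_1$ are uniform on $[0,w]$ and $[0,a_jw]$ for some $w\le2$. The two means are then $\vartheta(w)$ and $\vartheta(a_jw)$, where $\vartheta(w)=w-w^2/3$. The claim follows because $\vartheta$ is increasing on $[0,1]$ and is at least $\frac23$ on $[1,2]$. □

**Lemma C.2.** *For $i\ne j$, we have $\|F_{ij}\|^2\ge\frac{16}5\,\tilde c_i\tilde c_j$.*

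*Proof.* Call the two coordinates 1 and 2, and write $a=(a_1,a_2)$; we do not use the normalization $a_1=1$. The conditional expectation of $F$ given these coordinates has the form $\Gamma(a_1s_1+a_2s_2)$. The function $h=\Gamma''$ is a translate of a convolution of Gaussian and uniform densities, so it is log-concave.

Integrating the mixed derivative of $\Gamma(a_1s_1+a_2s_2)$, we get

$$F_{12}=a_1a_2\int_{[-1,1]^2}h(\langle a,u\rangle)\,\xi_{u_1}(s_1)\,\xi_{u_2}(s_2)\,du,$$

where $\xi_u(s)=\mathbb I(s>u)-\frac{1-u}2$. We have $\mathbb E[\xi_u\xi_v]=\frac14k(u,v)$, where $k(u,v)=(1+\min\{u,v\})(1-\max\{u,v\})$. In view of (6), the lemma is equivalent to

$$\iint\Big[k(u_1,v_1)k(u_2,v_2)-\frac{y(u_1)}2\cdot\frac{y(v_2)}2\Big]\,h(\langle a,u\rangle)\,h(\langle a,v\rangle)\,du\,dv\ge0,$$

where $u$ and $v$ range over $[-1,1]^2$.

Substitute $u=z+e$ and $v=z-e$, and fix $z\in(-1,1)^2$. Then $e_i$ ranges over $|e_i|\le1-|z_i|$. The function

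$$\omega(\tau)=h(\langle a,z\rangle+\tau)\,h(\langle a,z\rangle-\tau)$$

is even and log-concave, so it is symmetric decreasing. On the range of $e_i$, define

$$P_i(e_i)=(1-|e_i|)^2-z_i^2,\qquad Q_1(e_1)=\tfrac12y(z_1+e_1),\qquad Q_2(e_2)=\tfrac12y(z_2-e_2),$$

and extend these functions by zero. Note that $P_i(e_i)=k(u_i,v_i)$. It suffices to show

$$\int\omega(\langle a,e\rangle)P_1(e_1)P_2(e_2)\,de\ \ge\ \int\omega(\langle a,e\rangle)Q_1(e_1)Q_2(e_2)\,de.\tag{7}$$

By Theorem F.2, the right side does not decrease if each $Q_i$ is replaced by its symmetric decreasing rearrangement $Q_i^*$.

We now compare $P_i$ with $Q_i^*$. Drop the index, and put $r=1-|z|$ and $\delta=r-|e|$. Up to translation and reflection, $Q$ is the restriction of $y/2$ to $[1-2r,1]$. Direct integration gives

$$\int P=\int Q=2r^2-\tfrac43r^3 .$$

Moreover, $Q^*(e)=\frac12(1-e^2)$ for $|e|\le2r-1$, and $Q^*(e)=2\delta(1-\delta)$ on the rest of $[-r,r]$. On these two ranges, the continuous ratio $P/Q^*$ equals

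$$2\,\frac{1-|e|}{1+|e|}-\frac{2z^2}{1-e^2}\qquad\text{and}\qquad\frac{2|z|+\delta}{2(1-\delta)}$$

respectively. Both expressions decrease with $|e|$. So $P-Q^*$ has integral zero and changes sign once, from positive to negative, as $|e|$ grows. Hence $\int\theta P\ge\int\theta Q^*$ for every bounded symmetric decreasing $\theta$.

We finish as in Birnbaum's comparison of peakedness [2]. If $\Phi$ is symmetric decreasing, then so is $e_1\mapsto\int\omega(\langle a,e\rangle)\Phi(e_2)\,de_2$, by Theorem F.3. The same holds with the indices exchanged. We may therefore replace $Q_1^*$ by $P_1$, and then $Q_2^*$ by $P_2$, without decreasing the integral. This proves (7). □

### C.2 Main Argument

Let $\Sigma=\sum_{j\ge2}\tilde c_j$. We consider two cases.

**Case 1: $\Sigma>c_1/15$.** Bessel's inequality gives $\mathsf d^2\ge\sum_jc_j^2+\sum_{i<j}\|F_{ij}\|^2$. By Lemmas C.1 and C.2,

$$\frac{15}{16}\mathsf d^2-\Big(\sum_jc_j\Big)^2\ \ge\ \sum_{i<j}\tilde c_i\tilde c_j-\frac1{16}\sum_jc_j^2\ \ge\ \tilde c_1\Sigma-\frac{\tilde c_1(c_1+\Sigma)}{16}\ >\ 0 .$$

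**Case 2: $\Sigma\le c_1/15$.** Write $F=\rho(s_1-B)$, where $B=b-Z$ and $Z=\sum_{j\ge2}a_js_j$. Let $\sigma^2=\mathbb EZ^2=\frac13\sum_{j\ge2}a_j^2$. Let $\bar B$ be $B$ clipped to $[-1,1]$, and put

$$\zeta=1-\bar B^2,\qquad\chi=3\bar B-\bar B^3 .$$

Since $F$ is not affine, $\zeta$ is not almost surely zero.

Condition on $s_2,\dots,s_d$, and expand $F$ in the orthonormal Legendre polynomials of $s_1$. By direct integration:

- the coefficient of $\sqrt3s_1$ is $(2-\chi)/\sqrt{48}$;
- the coefficient of $\hat q(s_1)$ is $\frac{\sqrt5}{16}\zeta^2$;
- the terms of degree at least two have total squared norm $\zeta^3/48$.

For an affine function, the first coefficient is constant and the terms of degree at least two vanish. Therefore

$$48\,\mathsf d^2\ge\mathbb E\zeta^3+\operatorname{Var}\chi,\qquad c_1=\frac{\sqrt5}{16}\,\mathbb E\zeta^2>0 .$$

Put $\theta=16\Sigma/\sqrt5$. As $\sum_jc_j\le c_1+\Sigma$, inequality (5) will follow from

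$$(\mathbb E\zeta^2+\theta)^2\le\mathbb E\zeta^3+\operatorname{Var}\chi.\tag{8}$$

The case assumption says that $\theta\le\mathbb E\zeta^2/15$. The Cauchy–Schwarz inequality gives $(\mathbb E\zeta^2)^2\le\mathbb E\zeta\cdot\mathbb E\zeta^3$. So (8) holds strictly if $\mathbb E\zeta<(15/16)^2$.

It remains to consider $\mathbb E\zeta\ge(15/16)^2$. Then $\mathbb E\bar B^2\le31/256<1/8$. Since $Z$ is symmetric, $|B|\ge|b|$ with probability at least $\frac12$, and hence $b^2\le\frac14$. By Lemma C.1, $\Sigma\ge2\sigma^2c_1$, and hence $\sigma^2\le\frac1{30}$.

The difference $\chi-(3B-B^3)$ is a non-decreasing function of $B$, so its covariance with $B$ is non-negative. Also $\mathbb EZ^4\le3\sigma^4$, as $Z$ is a sum of independent centered uniform variables. Thus

$$\operatorname{Cov}(\chi,B)\ \ge\ 3\sigma^2-3b^2\sigma^2-\mathbb EZ^4\ \ge\ 3\sigma^2\Big(1-\frac14-\frac1{30}\Big)=2.15\,\sigma^2 .$$

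By the Cauchy–Schwarz inequality, $\operatorname{Var}\chi\ge4.6\,\sigma^2$.

Next, $\mathbb P(s_1>B\mid B)=(1-\bar B)/2$. The definition of $\tilde c_j$ then gives

$$\theta=4\,\mathbb E[Z\,\mathbb I(s_1>B)]=2\operatorname{Cov}(B,\bar B)\le2\sigma^2,$$

where we used that clipping is 1-Lipschitz. Since $\mathbb E\zeta^2\le1$ and $\theta\le\frac1{15}$, we obtain

$$(\mathbb E\zeta^2+\theta)^2\ \le\ \mathbb E\zeta\cdot\mathbb E\zeta^3+\frac{31}{15}\theta\ \le\ \mathbb E\zeta\cdot\mathbb E\zeta^3+4.2\,\sigma^2 .$$

This proves (8). Equality requires $\sigma=0$ and $\mathbb E\zeta=1$, which means that $F=\rho(s_1)$. □

## D Proof of Theorem 4.1

Let $V_t$ be the span of $1,x_1,\dots,x_d,f_1,\dots,f_t$. Given the counters after $t$ rounds, put

$$s_j=\Lambda^{k_j}(x_j),\qquad\mu_j=\lambda_j4^{-k_j},\qquad r_t=\sum_j\mu_jq(s_j).$$

We prove the following statements by induction on $t$:

1. $W_t=W_0$ and $\phi_t=(x,f_t)$;
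2. $V_t$ is spanned by $1$ and the functions $\Lambda^i(x_j)$ with $0\le i\le k_j$;
3. $f^*-r_t$ equals $f_t$ if $t\ge1$, and equals $L$ if $t=0$.

They hold for $t=0$, where $f_0=0$. Suppose they hold up to round $t$.

**Bounding every update.** Any choice of predictor and update in round $t+1$ gives a prediction $\psi+c\rho(u)$ with $\psi,u\in V_t$. Divide the $j$-th side of the cube into $2^{k_j}$ equal intervals. On each cell of the resulting grid, $x\mapsto s$ is an affine bijection onto $[-1,1]^d$, and every element of $V_t$ is affine in $s$. Since $f^*-r_t\in V_t$, Theorem 4.2 applies on each cell. Averaging over the cells gives

$$\|f^*-\psi-c\rho(u)\|^2\ge\|r_t\|^2-\frac1{12}\max_j\mu_j^2.\tag{9}$$

**Identifying the minimizers.** Suppose equality holds in (9). Then on each cell there is an index $j$ maximizing $|\mu_j|$ such that

$$\psi+c\rho(u)=f^*-r_t+\tfrac12\mu_j\Lambda(s_j).\tag{10}$$

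Comparing the kinks of the two sides, $u$ is a nonzero multiple of $s_j$ on that cell.

We claim that $j$ is the same for all cells. Since $u$ is a sum of univariate functions, whether it depends on $x_j$ in a cell is determined by the $j$-th side of that cell. Suppose two cells had indices $j\ne j'$. Take a cell with the $j$-th side of the first and the $j'$-th side of the second. There $u$ depends on both coordinates, which is impossible.

**Attaining the bound.** Fix any $j$ maximizing $|\mu_j|$. As $s_j\in V_t$, we can write $s_j=L'(x)+\sum_{i=1}^t\alpha_if_i$ with $L'$ affine. Setting $\alpha_0=-\sum_{i=1}^t\alpha_i$ gives

$$\iota+\sum_{i=0}^t\alpha_i\phi_i=\Big(x,\ \sum_{i=1}^t\alpha_if_i\Big).$$

Both $s_j$ and $L$ are affine functions of this vector, and $\Lambda(s_j)=4\rho(s_j)-2s_j-1$. So $\mathcal G_{t+1}$ contains the update that adds $\frac12\mu_j\Lambda(s_j)$, together with $L$ if $t=0$, to the last coordinate. With the predictor $W_0$, it produces (10).

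Hence the minimum is attained, and a lazy run makes this update for some maximizing $j$. By (4), the new residual is $r_t$ with $k_j$ incremented. Since $\mu_j\ne0$, the space $V_{t+1}$ is spanned by $V_t$ and $\Lambda^{k_j+1}(x_j)$. This completes the induction.

**Rates.** Each increment of the prediction is orthogonal to the new residual. So its squared cosine with the old residual is the fraction of the excess risk that it removes. This fraction is at least

$$\frac{\max_j\mu_j^2/12}{(4/45)\sum_j\mu_j^2}\ge\frac{15}{16d}.$$

In the first round, $\|L\|^2$ is added to the numerator and the denominator, which only increases the ratio. This bounds the edge.

Finally, let $M$ be the current value of $\max_j|\mu_j|$. Every coordinate with $|\mu_j|>M/4$ is selected once before any other selection is made. So after $d$ further rounds the maximum is at most $M/4$. Since $\mathcal E_t=\frac4{45}\sum_j\mu_j^2$ for $t\ge1$, the risk bound follows. □

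## E Proof of Proposition 4.1

A network with $t$ units has at most $2^t$ activation patterns. Each pattern defines a convex subset $A$ of the cube, on which the network equals an affine function $L_A$. If $|A|>0$, then by Theorem F.4 the closure of $A$ contains an ellipsoid of volume at least $d^{-d}|A|$. Write it as a translate of the image of the unit ball under a matrix $S$.

On quadratic polynomials over the unit ball, the $L_2$ norm dominates a constant multiple of the operator norm of the Hessian. So the mean of $(f^*-L_A)^2$ over the ellipsoid is at least

$$c\,\|S^\top\operatorname{diag}(\lambda)S\|_{\mathrm{op}}^2\ \ge\ c\,\big|\det(S^\top\operatorname{diag}(\lambda)S)\big|^{2/d}\ \ge\ c'|A|^{4/d}.$$

The excess risk is therefore at least a constant times $\sum_A|A|^{1+4/d}$. By convexity, this sum is at least a constant times $(2^t)^{-4/d}=16^{-t/d}$.

For $d=1$, an interval of probability $\pi$ contributes at least $\frac4{45}\lambda^2\pi^5$. With at most $2^t$ intervals, the total is at least $\frac4{45}\lambda^216^{-t}$, which equals $\mathcal E_t$. □

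## F Some Useful Results

**Theorem F.1** (Sublevel sets; see [3]). *Let $v\in C^k[0,1]$, with $k\ge1$ and $|v^{(k)}|\ge\kappa>0$. For $\tau>0$, the set $\{|v|\le\tau\}$ has measure at most $C_k(\tau/\kappa)^{1/k}$. By Rolle's theorem, $|v|=\tau$ has at most $2k$ solutions.*

A function on $\mathbb R$ is *symmetric decreasing* if it is non-negative, even, and non-increasing on $[0,\infty)$. The rearrangement $Q^*$ of $Q\ge0$ is the symmetric decreasing function whose superlevel sets have the same measures as those of $Q$.

**Theorem F.2** (Riesz; [10, Chapter 3], after rescaling). *Let $\omega,Q_1,Q_2$ be non-negative and integrable, with $\omega$ symmetric decreasing, and let $a_1,a_2>0$. Then*

$$\iint\omega(a_1e_1+a_2e_2)Q_1(e_1)Q_2(e_2)\,de\le\iint\omega(a_1e_1+a_2e_2)Q_1^*(e_1)Q_2^*(e_2)\,de .$$

**Theorem F.3** (Classical). *On $\mathbb R$, the convolution of two integrable log-concave functions is log-concave. The convolution of two integrable symmetric decreasing functions is symmetric decreasing.*

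**Theorem F.4** (John [9]). *Every convex body $A\subset\mathbb R^d$ contains an ellipsoid of volume at least $d^{-d}|A|$.*
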